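\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\X}{\mathsf{X}}
\newcommand{\Lv}{\mathcal{L}_{v}}
\newcommand{\EN}{\mathbb{E}_{x}^{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\relvar}{\EN\left[\left(\frac{\gamma_{n,x}^{N}(1)}{\gamma_{n,x}(1)}-1\right)^{2}\right]}

\begin{document}

\title{A Short Proof of the Linear Variance Bound for Particle Approximations
of Time-Homogeneous Feynman-Kac Formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whiteley, Kantas and Jasra bounded the relative variance of the particle
approximation of a time-homogeneous Feynman-Kac formula linearly in time, under
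multiplicative drift conditions. Their proof combines a multiplicative ergodic
theorem with an expansion over coalescence times. This article gives an
elementary proof which uses neither. It iterates one drift inequality, applies
H\"older's inequality once, and closes a recursion for a single mixed second
moment. The bound improves by one power of the drift function, and the time
from which it holds no longer involves a spectral gap. Like the original, the
bound is stated in terms of a strictly positive eigenfunction. We construct such
a function directly whenever one exists. An example shows that the original
assumptions, read literally, admit degenerate models which have none and for
which the linear bound fails.
\end{abstract}

\section{Introduction}

Fix a measurable space $(\X,\mathcal{B}(\X))$, a Markov kernel $M$ on it and a
measurable function $U:\X\to\mathbb{R}$. Write $Q(x,dy):=e^{U(x)}M(x,dy)$, and
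let $Q_n$ be the $n$-th power of this kernel. The Feynman-Kac measures started
from $x\in\X$ are
\[
\gamma_{n,x}(\varphi):=Q_n\varphi(x)
=\mathbb{E}_x\left[\exp\left(\sum_{k=0}^{n-1}U(X_k)\right)\varphi(X_n)\right],
\qquad n\ge0,
\]
where under $\mathbb{P}_x$ the chain $\{X_n\}$ starts at $x$ and moves according
to $M$. Depending on the application, the mass $\gamma_{n,x}(1)$ is a survival
probability, an option price or a risk-sensitive cost, and it is commonly
estimated with a system of $N$ interacting particles.

\citet[Theorem 3.2]{WKJ} proved that the relative variance of this estimate is of
order $n/N$, under conditions which allow $\X$ to be non-compact, $M$ to be
non-ergodic and $U$ to be unbounded above. The present work gives a short,
self-contained proof of their theorem.

\subsection{Interacting Particle Systems}

At time $0$ all $N$ particles sit at $x$. Let $\eta_n^N$ be the empirical
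probability measure of generation $n$. Given generations $0,\dots,n$, the $N$
particles of generation $n+1$ are independent, each with law
$\eta_n^NQ/\eta_n^NQ(1)$. Expectation for this system is written $\EN$, and the
estimate of $\gamma_{n,x}$ is
\[
\gamma_{n,x}^N:=\left[\prod_{k=0}^{n-1}\eta_k^N(e^U)\right]\eta_n^N,
\qquad \gamma_{0,x}^N=\delta_x .
\]
See \citet{DM} for the general theory.

\subsection{Existing Approaches to Stability}

\citet{CDG} expanded the second moment of $\gamma_{n,x}^N(1)$ as a sum over all
sets of times at which two particles coalesce. They deduced a linear bound under
a uniform mixing condition, which seldom holds on non-compact spaces.

\citet{WKJ} replace that condition by drift and local minorization, in three
stages. First, they approximate a power of $Q$ by finite rank operators and apply
the spectral theory of \citet{KM} to obtain a multiplicative ergodic theorem
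(MET),
\begin{equation}\label{eq:MET}
\left|\lambda^{-n}\gamma_{n,x}(\varphi)-h_0(x)\mu_0(\varphi)\right|
\le B_0e^{-B_1n}v(x),\qquad |\varphi|\le v .
\end{equation}
Here $v$ is the drift function, and $\lambda$, $h_0$ and $\mu_0$ are the
principal eigenvalue, eigenfunction and eigenmeasure of $Q$. Second, a backward
induction bounds each term of the coalescent expansion by a multi-time
expectation for the Markov chain twisted by $h_0$. Third, another backward
induction bounds these expectations, and the expansion is summed.

\citet{W13} obtains a linear bound for time-inhomogeneous models without spectral
theory. That proof also rests on the coalescent expansion, and it requires bounded
potentials and matching local upper and lower bounds on the kernels. Other routes
to estimates such as \eqref{eq:MET} are given by \citet{FRS} and \citet{DHJ}.
More recently, \citet{DGJ} proved time-uniform error bounds for the normalized
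measures $\eta_n^N$, assuming among other things that $M$ itself satisfies a
drift condition. We know of no proof of the linear bound in the generality of
\citet{WKJ} other than theirs.

\subsection{Setting and Main Result}\label{sec:setting}

Under assumptions (H1)--(H5), recalled in Section \ref{sec:assumptions}, the
theorem of \citet{WKJ} provides constants $c_1,c_2$, independent of $N$, $n$ and
$x$, such that
\begin{equation}\label{eq:WKJ}
N>c_1(n+1)\ge\phi(x)\quad\Longrightarrow\quad
\relvar\le c_2\,\frac{4(n+1)}{N}\,\frac{v^{2+\epsilon}(x)}{h_0^2(x)},
\end{equation}
where $h_0>0$, $B_0$ and $B_1$ are those of \eqref{eq:MET}, $\epsilon$ is as in
(H5), and
\begin{equation}\label{eq:phi}
\phi(x):=c_1\left(\left\lceil\frac1{B_1}
\log\left[B_0^2\frac{v(x)}{h_0(x)}\right]\right\rceil+1\right).
\end{equation}
Theorem \ref{thm:main} below proves \eqref{eq:WKJ} for \emph{every} pair
$B_0,B_1>0$, with $n\,v^{1+\epsilon}$ in place of $(n+1)v^{2+\epsilon}$. Two
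observations make the proof short.
\begin{itemize}
\item Convergence of $\lambda^{-n}Q_n$ is not needed, only upper and lower
bounds. A multiplicative drift condition implies a geometric one at any
prescribed rate, in particular at rate $e^{-B_1}$, and both bounds follow from
this. The MET can therefore be dropped.
\item The mixed moment $\EN[\gamma_{n,x}^N(v)\gamma_{n,x}^N(v^\epsilon)]$
satisfies a closed scalar inequality. A coalescence turns the pair
$(v,v^\epsilon)$ into $(1,v^{1+\epsilon})$, and one application of $Q$ brings this
pair back below a multiple of $(v,v^\epsilon)$. The coalescent expansion and the
twisted chain can therefore be dropped as well.
\end{itemize}

One point in the original statement needs correction. Formulae
\eqref{eq:WKJ}--\eqref{eq:phi} presuppose a strictly positive eigenfunction
$h_0$, which \citet[Theorem 2.2 and its proof]{WKJ} assert to exist under
(H1)--(H4). Section \ref{sec:counter} gives a model satisfying (H1)--(H5) which
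has no such eigenfunction and obeys no linear variance bound. No proof can
remove the presupposition, so we state it explicitly. Proposition
\ref{prop:exist} constructs such an eigenfunction in every case where there is
one, and gives a simple criterion which covers all the examples of \citet{WKJ}.

Section \ref{sec:semigroup} contains the assumptions and the bounds on $Q_n$,
Section \ref{sec:variance} the variance bound, and Section \ref{sec:examples} the
examples. Supporting proofs are in Appendices \ref{app:A} and \ref{app:B}. The
proof of the theorem uses only Lemma \ref{lem:semigroup} and Proposition
\ref{prop:closed}.

\section{Multiplicative Drift}\label{sec:semigroup}

\subsection{Notations and Conventions}

All functions are measurable. For $V:\X\to[1,\infty)$ we put $v:=e^V$ and
$C_d:=\{V\le d\}$. The Banach space $\Lv$ consists of the real functions with
$\|f\|_v:=\sup|f|/v<\infty$. The operator norm on $\Lv$ is also written
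$\|\cdot\|_v$, and $\xi_v(Q):=\lim_n\|Q_n\|_v^{1/n}$ is the spectral radius. A
\emph{ground state} is an everywhere strictly positive function $h_0\in\Lv$ with
$Qh_0=\lambda h_0$ for some $\lambda>0$.

\subsection{Bounds on the Semigroup}

\subsubsection{Assumptions}\label{sec:assumptions}

The assumptions and their numbering are those of \citet{WKJ}.
\begin{itemize}
\item[\textbf{(H1)}] $Q$ is $\psi$-irreducible and aperiodic
\citep[Section 2.1]{Meyn}: for a non-zero measure $\psi$, if $x\in\X$ and
$\psi(E)>0$ then $Q_n(x,E)>0$ for all large $n$.

\item[\textbf{(H2)}] For some unbounded $V:\X\to[1,\infty)$, $m_0\ge1$,
$\delta\in(0,1)$ and $\underline d\ge1$, every $d\ge\underline d$ admits
$\epsilon_d\in(0,1]$, $b_d<\infty$ and a probability measure $\nu_d$ such that
\[
Q_{m_0}(x,\cdot)\ge\epsilon_d\nu_d\quad(x\in C_d),\qquad
Qv\le v^{1-\delta}e^{b_d\ind_{C_d}} .
\]
Moreover $\nu_d(v)<\infty$, $\nu_d(C_d)>0$, and $Q_{m_0}(x,C_d)>0$ for all $x$.

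\item[\textbf{(H3)}] $\sup U/V<\infty$.

\item[\textbf{(H4)}] For some $t_0\ge1$, every $d\ge\underline d$ admits a
measure $\beta_d$ with $\beta_d(v)<\infty$ and
\[
\mathbb{P}_x\left(X_1,\dots,X_{t_0}\in C_d,\ X_{t_0}\in E\right)\le\beta_d(E),
\qquad x\in C_d,\ E\in\mathcal{B}(\X).
\]

\item[\textbf{(H5)}] For some $0<\epsilon_0<\epsilon$, every $d\ge\underline d$
admits $b_d^*<\infty$ with
$Q(v^{1+\epsilon})\le v^{\epsilon-\epsilon_0}e^{b_d^*\ind_{C_d}}$.
\end{itemize}
The two drift conditions are used only in the form
\begin{equation}\label{eq:drift}
Qv\le Kv^{1-\delta},\qquad Q(v^{1+\epsilon})\le Kv^{\epsilon-\epsilon_0},
\end{equation}
where $K$ is a finite constant.

\begin{rem}\label{rem:normal}
Replacing $U$ by $U-\log\lambda$ divides $Q$ by $\lambda$. This leaves the law of
the particles and the ratio $\gamma_{n,x}^N(1)/\gamma_{n,x}(1)$ unchanged. It
preserves \eqref{eq:drift} and the minorization in (H2), with new positive
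constants $K$ and $\epsilon_d$. We may therefore take $\lambda=1$.
\end{rem}

\subsubsection{Results}

The following lemma takes the place of the MET.

\begin{lem}\label{lem:semigroup}
Assume (H2) and (H5), let $h_0$ be a ground state, and normalize $Q$ so that
$\lambda=1$.
\begin{itemize}
\item[(i)] For each $\rho\in(0,1)$ there is $b<\infty$ such that
$Q_nw\le\rho^nw+bh_0$ for $w\in\{v,v^\epsilon\}$ and all $n\ge0$.
\item[(ii)] There is $A<\infty$ such that $Q_nw\le Aw$ for
$w\in\{v,v^\epsilon\}$ and all $n\ge0$.
\item[(iii)] For each $B_0,B_1>0$ there is $a>0$ such that, for all $x\in\X$ and
$n\ge0$,
\[
n\ge\frac1{B_1}\log\left[B_0^2\frac{v(x)}{h_0(x)}\right]
\quad\Longrightarrow\quad\gamma_{n,x}(1)\ge a\,h_0(x).
\]
\end{itemize}
\end{lem}

Assumptions (H1), (H3) and (H4) serve only to produce a ground state.

\begin{prop}\label{prop:exist}
Assume (H1)--(H4). Then $0<\xi_v(Q)<\infty$, and $Qh=\xi_v(Q)h$ for some
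non-zero $h\ge0$ in $\Lv$. This $h$ is a ground state in each of the following
cases:
\begin{itemize}
\item[(a)] for some $k\ge1$, $M_k(x,\cdot)\ll\psi$ for all $x\in\X$, where $M_k$
is the $k$-step kernel;
\item[(b)] $Q$ has any ground state at all.
\end{itemize}
\end{prop}

\begin{rem}
After division by $h_0$, part (i) of the lemma is the usual iteration of a
geometric drift condition for the twisted kernel; compare
\citet[Lemma A.1]{WKJ}. The additional point exploited here is that $\rho$ is
arbitrary. The identity $h_0=Q_nh_0$, on which part (iii) rests, is also used to
study $Q_n1$ by \citet[equation (13)]{DGJ}. Proposition \ref{prop:exist} is a
result of Krein-Rutman type. Its proof combines the truncation of \citet{KM} and
\citet[Lemma 2.2]{WKJ} with the classical resolvent argument; see \citet{FGM},
\citet{FRS} and \citet{Vil} for related existence results.
\end{rem}

\section{Non-Asymptotic Variance}\label{sec:variance}

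\subsection{Second Moment Functionals}

Fix $x$ and $N$. For non-negative functions $f,g$ define
\[
S_n(f,g):=\EN\left[\gamma_{n,x}^N(f)\,\gamma_{n,x}^N(g)\right]\in[0,\infty].
\]
By definition $\gamma_{p+1,x}^N=\gamma_{p,x}^N(Q1)\,\eta_{p+1}^N$. Given
generations $0,\dots,p$, the measure $\eta_{p+1}^N$ is the empirical measure of
$N$ independent draws from $\gamma_{p,x}^NQ/\gamma_{p,x}^N(Q1)$. Hence
$\EN[\gamma_{p+1,x}^N(f)]=\EN[\gamma_{p,x}^N(Qf)]$, and by iteration
$\gamma_{n,x}^N(f)$ has mean $\gamma_{n,x}(f)$. Separating the $N(N-1)$ ordered
pairs of distinct draws from the $N$ diagonal pairs gives, in the same way,
\begin{equation}\label{eq:onestep}
S_{p+1}(f,g)=\left(1-\frac1N\right)S_p(Qf,Qg)+\frac1N\,S_p\big(Q1,Q(fg)\big).
\end{equation}
Both facts are well known. The one-step identity \eqref{eq:onestep} underlies the
expansion of \citet{CDG}; see also \citet{KW}.

\subsection{The Variance Bound}

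\begin{thm}\label{thm:main}
Assume (H2) and (H5). Let $h_0$ be a ground state and let $B_0,B_1>0$ be
arbitrary. There are finite positive constants $c_1,c_2$ such that, for all $N$,
$n$ and $x$, with $\phi$ as in \eqref{eq:phi},
\[
N>c_1(n+1)\ge\phi(x)\quad\Longrightarrow\quad
\relvar\le c_2\,\frac{4n}{N}\,\frac{v^{1+\epsilon}(x)}{h_0^2(x)} .
\]
\end{thm}

Since $v\ge1$, this contains \eqref{eq:WKJ}. The constant $c_1$ depends only on
the quantities in (H2) and (H5) and on $\lambda$, $\|h_0\|_v$ and the numbers
$\nu_d(h_0)$, all of which also enter the constants of \citet{WKJ}. The constant
$c_2$ depends in addition on $B_0$ and $B_1$, which in their statement are fixed
by the model.

\subsection{Construction of the Proof}

The next proposition is obtained by unrolling only the first term of
\eqref{eq:onestep}, much as in the martingale decomposition of
$\gamma_{n,x}^N-\gamma_{n,x}$ \citep{DM}. It shows that the single quantity
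$S_p(v,v^\epsilon)$ controls every remainder.

\begin{prop}\label{prop:closed}
In the setting of Lemma \ref{lem:semigroup}, let $c:=A^2K^2$. If $0\le f\le v$
and $0\le g\le v^\epsilon$, then for all $n\ge0$,
\begin{equation}\label{eq:closed}
S_n(f,g)\le\gamma_{n,x}(f)\,\gamma_{n,x}(g)
+\frac cN\sum_{p=0}^{n-1}S_p(v,v^\epsilon).
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\lambda=1$ by Remark \ref{rem:normal}, put $c_1:=2c$, and suppose that
$N>c_1(n+1)\ge\phi(x)$. We claim that
\[
S_k(v,v^\epsilon)\le2A^2v^{1+\epsilon}(x),\qquad 0\le k\le n .
\]
If this holds at all indices below $k$, then \eqref{eq:closed} with
$(f,g)=(v,v^\epsilon)$ and Lemma \ref{lem:semigroup}(ii) give
\[
S_k(v,v^\epsilon)\le A^2v^{1+\epsilon}(x)+\frac{ck}{N}\,2A^2v^{1+\epsilon}(x)
\le2A^2v^{1+\epsilon}(x),
\]
so the claim follows by induction. Now take $f=g=1$ in \eqref{eq:closed}. Since
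$\gamma_{n,x}^N(1)$ has mean $\gamma_{n,x}(1)$,
\[
\EN\left[\left(\gamma_{n,x}^N(1)-\gamma_{n,x}(1)\right)^2\right]
=S_n(1,1)-\gamma_{n,x}(1)^2\le\frac{2cA^2n}{N}\,v^{1+\epsilon}(x).
\]
The condition $c_1(n+1)\ge\phi(x)$ is the hypothesis of Lemma
\ref{lem:semigroup}(iii), so $\gamma_{n,x}(1)\ge ah_0(x)$. Dividing by
$\gamma_{n,x}(1)^2$ proves the theorem with $c_2:=cA^2/(2a^2)$.
\end{proof}

\section{Examples}\label{sec:examples}

We consider models with and without a ground state.

\subsection{Cases with a transition density}

Suppose that every $M(x,\cdot)$ has a strictly positive density with respect to
one measure $\psi$. Then (H1) holds, and so does condition (a) of Proposition
\ref{prop:exist}. Assumptions (H2)--(H5) therefore yield both a ground state and
the variance bound. The three models treated by \citet[Section 4]{WKJ}, namely the
Gaussian random walk, the Gaussian autoregression and the sampled
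Cox-Ingersoll-Ross process, are of this kind, with $\psi$ Lebesgue measure.

\subsection{A case without a ground state}\label{sec:counter}

Let $\X=\{0,1,2,\dots\}$, $V(x)=1+x$, and
\[
Q(1,\cdot)=\delta_0+\delta_1,\qquad Q(x,\cdot)=\delta_0\quad(x\ne1),
\]
so that $U(1)=\log2$ and $U=0$ elsewhere. Since $Q(x,\cdot)\ge\delta_0$ for all
$x$, (H1) holds with $\psi=\delta_0$, which is a maximal irreducibility measure.
For the same reason the minorization in (H2) holds with $m_0=\epsilon_d=1$ and
$\nu_d=\delta_0$. The functions $Qv$ and $Q(v^2)$ are bounded, and equal $e$ and
$e^2$ away from $x=1$. Thus both drift conditions hold with $\underline d=4$,
$\epsilon=1$ and $\delta=\epsilon_0=1/2$. Assumption (H3) is clear, and (H4)
holds with $t_0=1$ and $\beta_d=\delta_0+\delta_1$.

There is no ground state: the eigenvalue equation at $0$ forces $\lambda=1$, and
the equation at $1$ then forces $h_0(0)=0$.

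The linear bound fails too. Dropping the last term of \eqref{eq:onestep} shows
that $S_p(f,g)\ge(1-1/N)^p\gamma_{p,x}(f)\gamma_{p,x}(g)$. Unrolling
\eqref{eq:onestep} and using this bound on each remainder gives
\[
S_n(1,1)\ge\left(1-\frac1N\right)^n\left[\gamma_{n,x}(1)^2
+\frac1N\sum_{p=1}^n\gamma_{p,x}(1)\,\gamma_{p,x}\big((Q_{n-p}1)^2\big)\right].
\]
For $x=1$ we have $\gamma_{p,x}=p\,\delta_0+\delta_1$, and therefore
\[
\liminf_{N\to\infty}N\,\relvar
\ge\frac1{(n+1)^2}\sum_{p=1}^n(p+1)(n-p+1)^2-n .
\]
The right side is asymptotic to $n^2/12$. So \eqref{eq:WKJ} is false for this
model, whatever positive values are assigned to $c_1$, $c_2$, $B_0$, $B_1$ and
$h_0(1)$.

The cause is that (H1) permits a $\psi$-null set, here $\{1\}$, on which $Q$ has
the same growth rate as on the rest of the space. The resulting polynomial factors
in $Q_n$ are a known feature of reducible kernels; see \citet[Theorem 9]{Vil}.

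\section{Summary}

Given the eigenfunction in which it is expressed, the linear variance bound of
\citet{WKJ} follows from drift and minorization alone. These give upper and lower
bounds on $Q_n$, and the upper bound closes the one-step second moment identity
on the pair $(v,v^\epsilon)$. Irreducibility and the density assumption are needed
only to construct the eigenfunction, and the spectral gap plays no part.

\appendix

\section{Proofs for Section \ref{sec:semigroup}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:semigroup}]
(i) By \eqref{eq:drift} and $v\ge1$, we have $Qw\le Kv^{-\alpha}w$, with
$\alpha=\delta$ for $w=v$ and $\alpha=\epsilon_0$ for $w=v^\epsilon$. For $d$
large enough, $Qw\le\rho w$ outside $C_d$. On $C_d$ the function $Qw$ is bounded,
while $h_0=Q_{m_0}h_0\ge\epsilon_d\nu_d(h_0)>0$. Hence
$Qw\le\rho w+(1-\rho)bh_0$ everywhere, for some $b\in(0,\infty)$. This says that
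\[
Q(w-bh_0)\le\rho\,(w-bh_0).
\]
Iterating gives $Q_nw-bh_0\le\rho^n(w-bh_0)\le\rho^nw$.

(ii) Put $K':=K\|h_0\|_v$. By \eqref{eq:drift},
\begin{equation}\label{eq:hupper}
h_0=Qh_0\le\|h_0\|_v\,Qv\le K'\min\left(v^{1-\delta},v^\epsilon\right).
\end{equation}
So (i) with $\rho=1/2$ gives (ii) with $A:=1+bK'$.

(iii) Apply (i) with $\rho=e^{-B_1}$. The hypothesis on $n$ reads
$\rho^nv(x)\le B_0^{-2}h_0(x)$, so $\gamma_{n,x}(v)\le(B_0^{-2}+b)h_0(x)$. By
\eqref{eq:hupper} and H\"older's inequality,
\[
h_0(x)=\gamma_{n,x}(h_0)\le K'\gamma_{n,x}(v^{1-\delta})
\le K'\left[(B_0^{-2}+b)h_0(x)\right]^{1-\delta}\gamma_{n,x}(1)^\delta .
\]
This is the assertion, with $a:=[K'(B_0^{-2}+b)^{1-\delta}]^{-1/\delta}$.
\end{proof}

The next proof uses the Banach-Saks theorem: every bounded sequence in a Hilbert
space has a subsequence whose arithmetic means converge in norm
\citep[Section 38]{RN}.

\begin{proof}[Proof of Proposition \ref{prop:exist}]
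We have $\|Q\|_v\le K$ and $Q_{m_0}\ind_{C_d}\ge\epsilon_d\nu_d(C_d)\ind_{C_d}$,
so $0<\xi_v(Q)<\infty$. Rescale $Q$ as in Remark \ref{rem:normal} so that
$\xi_v(Q)=1$.

\emph{An a priori estimate.} Let $R:=\ind_{C_d}Q$ and $t:=t_0+1$. By
\eqref{eq:drift}, $\|Q-R\|_v\le Ke^{-\delta d}$, so we can fix $d$ with
$\|Q_t-R_t\|_v\le1/2$. By (H3), $U$ is bounded above on $C_d$. Hence (H4) gives
$R_t(x,\cdot)\le\beta$ for all $x$, where $\beta$ is a constant multiple of
$\beta_dQ$; in particular $\beta(v)<\infty$. Thus
$\|Q_tf\|_v\le\beta(|f|)+\|f\|_v/2$, and with $L:=2\sum_{k=0}^{t-1}K^k$,
\begin{equation}\label{eq:apriori}
\|f\|_v\le2\beta(|f|)+2\|Q_tf-f\|_v\le2\beta(|f|)+L\|Qf-f\|_v,\qquad f\in\Lv .
\end{equation}

\emph{Existence.} For $\theta\in(0,1)$ let
$r_\theta:=\sum_{k\ge0}\theta^kQ_kv\in\Lv$. Then
\[
v\le r_\theta\le\|r_\theta\|_v\,v,\qquad
\theta Qr_\theta=r_\theta-v\le\left(1-1/\|r_\theta\|_v\right)r_\theta .
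\]
Iterating the last inequality and using $\xi_v(Q)=1$ gives
$\theta\le1-1/\|r_\theta\|_v$. So $f_\theta:=r_\theta/\|r_\theta\|_v$ satisfies
\[
\|Qf_\theta-f_\theta\|_v\le(1-\theta)\|Qf_\theta\|_v+1/\|r_\theta\|_v
\le(K+1)(1-\theta).
\]
By \eqref{eq:apriori}, $\liminf_{\theta\uparrow1}\beta(f_\theta)\ge1/2$. The
functions $f_\theta/v$ take values in $[0,1]$ and the measure $v\,d\beta$ is
finite. Banach-Saks in $L^2(v\,d\beta)$ therefore gives $\theta_j\uparrow1$ for
which the means $g_k:=k^{-1}\sum_{j=1}^kf_{\theta_j}$ satisfy
$\beta(|g_k-g_l|)\to0$ as $k,l\to\infty$. Also $\|Qg_k-g_k\|_v\to0$, so
$\{g_k\}$ is Cauchy in $\Lv$ by \eqref{eq:apriori}. Its limit $h$ satisfies
$h\ge0$, $Qh=h$ and $\beta(h)\ge1/2$.

\emph{Positivity.} By (H1), any $u\ge0$ with $Qu=u$ and $\psi(u)>0$ is strictly
positive everywhere. It thus suffices to rule out $\psi(h)=0$. In case (a) this
would give $h=Q_kh=0$, which is false.

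In case (b), let $h_0$ be a ground state with eigenvalue $\lambda$. For $w=v$,
parts (i) and (ii) of Lemma \ref{lem:semigroup} do not use (H5). Part (ii) gives
$\lambda^n\le\|Q_n\|_v\le A\lambda^n$, so $\lambda=\xi_v(Q)=1$. Letting
$n\to\infty$ in part (i) shows that every $Q$-invariant function in $\Lv$ is
bounded by a multiple of any given ground state. In particular
$s:=\sup h/h_0\in(0,\infty)$. If $\psi(h)=0$, then $u:=sh_0-h\ge0$ has
$\psi(u)>0$ and is itself a ground state. So $h_0\le b'u$ for some
$b'\in(0,\infty)$, that is, $h\le(s-1/b')h_0$. This contradicts the definition
of $s$.
\end{proof}

\section{Proofs for Section \ref{sec:variance}}\label{app:B}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
Bound $1-1/N$ by $1$ in \eqref{eq:onestep} and iterate the first term down to
$S_0(Q_nf,Q_ng)=\gamma_{n,x}(f)\gamma_{n,x}(g)$. This gives
\[
S_n(f,g)\le\gamma_{n,x}(f)\,\gamma_{n,x}(g)
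+\frac1N\sum_{p=0}^{n-1}S_p\Big(Q1,\;Q\big(Q_{n-1-p}f\cdot Q_{n-1-p}g\big)\Big).
\]
By Lemma \ref{lem:semigroup}(ii) and \eqref{eq:drift}, for every $k\ge0$,
\[
Q1\le Kv,\qquad Q(Q_kf\cdot Q_kg)\le A^2Q(v^{1+\epsilon})\le A^2Kv^\epsilon .
\]
Since $S_p$ is monotone and homogeneous in each argument, the $p$-th summand is at
most $A^2K^2S_p(v,v^\epsilon)$.
\end{proof}

\end{document}
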